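# How Few Epochs Does a Decentralized Multi-Armed Bandit Need? Sharp Bounds over Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract—** Zhu and Liu observed that their decentralized bandit algorithm tolerates epochs of constant length, in which agents communicate once and then hold one arm. This paper determines how far the number of epochs can be reduced, for a fixed directed graph, independent bounded rewards, a known horizon $T$, and unrestricted message size. The answer is governed by a covering number $\tau$ that depends on the graph and the number of arms. On a strongly connected graph, $(\tau+o(1))\log T/\log\log T$ epochs of adaptive length are necessary and sufficient for a logarithmic gap-dependent bound that holds uniformly over instances. With $B$ epochs and agents who know the graph and their positions, the minimax regret is $T^{1/(2-2^{1-\lceil B/\tau\rceil})}$ up to logarithms. In contrast, for every fixed $B$ there are networks with arbitrarily large neighborhoods and $\tau=1$ on which no fully decentralized algorithm beats the regret exponent of an isolated agent.

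## I. Introduction

Agents who face the same multi-armed bandit can share the cost of exploration. Zhu and Liu [1] showed that on a strongly connected directed graph they can do so without network-wide information. Their algorithm divides the asymptotic UCB1 regret bound by $l_{\max}$, the size of the largest neighborhood.

Remark 2 of [1] adds that the agents may work in epochs, communicating and choosing an arm only when an epoch begins. The epochs there have constant length, so their number is linear in the horizon. We ask how small this number can be. With few epochs, each agent tries few arms and each message crosses few arcs. As a result, the network affects the exponent of the regret as well as its coefficient.

### A. Problem Formulation

The agents are the vertices of a directed graph $\mathbb G$ on $[N]$ with all self-arcs. Let $d_{h,i}$ be the distance from $h$ to $i$, and let $D$ be the diameter when $\mathbb G$ is strongly connected.

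There are $M\ge2$ arms. The rewards $X_{i,k}(t)\in[0,1]$, $t\in[T]$, are mutually independent, identically distributed in $t$, and have mean $\mu_k$ at every agent. Let $\Delta_k=\max_{k'}\mu_{k'}-\mu_k$, with ties allowed, and let $n_{i,k}(T)$ count agent $i$'s pulls of arm $k$. Define

$$R_i(T)=\sum_k\Delta_k\,\mathbf E[n_{i,k}(T)],\qquad H=\sum_{k:\Delta_k>0}\frac1{\Delta_k}.$$

A **$B$-epoch algorithm** divides the known horizon at times $0=t_0\le t_1\le\dots\le t_B=T$. In each epoch, every agent performs three steps.

1) It sends messages of any size to its out-neighbors and receives those of its in-neighbors.
2) It chooses one arm and the length of the epoch, using its own history and private randomness.
3) It pulls that arm until the epoch ends.

All agents must choose the same length almost surely. Subject to this, lengths may depend on the rewards. We set $t_j=T$ for $j>B$.

An algorithm is **informed** if each agent may know $\mathbb G$ and its own position. It is **fully decentralized** if all agents run the same program and are told nothing about the network except a local numbering of their neighbors.

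We measure an algorithm by

$$A=\sup\ \max_i\frac{R_i(T)}{H},\qquad W=\sup\ \max_iR_i(T),$$

where the suprema range over reward instances with $H>0$. The bound in [1, Theorem 1] has the form $A\le(8+o(1))\log T/l_{\max}$.

Asymptotic notation refers to $T\to\infty$ with $\mathbb G$ and $M$ fixed, and is uniform over instances. A tilde hides fixed powers of $\log T$.

### B. Related Work

Several cooperative algorithms obtain individual regret of order $H\log T/N$, up to additive terms or factors of $\log M$, with few communication rounds [2]–[4]. Karpov and Zhang [5] prove round–regret lower bounds under all-to-all communication. In these works agents change arms freely between communications, so an isolated agent already attains the optimal exponent.

The closest results concern a single learner. Batched bandits [6], [7] have the rates $T^{1/B}$ and $T^{1/(2-2^{1-B})}$ up to logarithms, and need $\Omega(\log T/\log\log T)$ batches for logarithmic gap-dependent regret. There a batch can contain every arm, and all its rewards are known when it ends. Simchi-Levi and Xu [8] found related staircase exponents for a learner with a switching budget. None of these models has a communication graph.

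We borrow successive elimination from [9], the grids of [6], [7], and extra sampling of the empirical leader from [10]. Our change of measure uses Bernoulli pairs at geometric scales on a typical event, as in [5]. Our covering number extends domatic partitions [11]. The symmetry argument belongs to the line of work [12], [13], and its averaging step is that of Alon and Feldheim [14].

### C. Contribution

We introduce the sweep number $\tau$ and prove three results about it.

- It is the exact leading constant in the number of epochs needed for $A=O(\log T)$ on a strongly connected graph. A fully decentralized algorithm attains this number while improving the coefficient $8/l_{\max}$ to $1/(2N)$.
- It determines the exponents of $A$ and $W$ for informed algorithms on every directed graph.
- The gain it describes can be lost entirely under full decentralization when $B$ is smaller than the diameter.

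We also show that large neighborhoods do not make $\tau$ small.

## II. Algorithm

### A. Technical Challenges

An agent cannot safely begin a long epoch until it has precise information about every arm. That information must come from earlier long epochs, each devoted to one arm, at agents close enough for the news to arrive. The lower bound must turn this covering requirement into regret even when arms and lengths are adaptive. It also cannot lose any fixed power of $\log T$, since that would change the leading constant in the epoch count.

For the upper bound, lengths must grow by a factor of almost $\log T$ each time all arms have been covered. Eliminating arms at confidence $1-1/T$ on such a grid overshoots by the same factor. Waiting for network-wide agreement each time would add the diameter to the leading constant. We therefore let agents make provisional local decisions at low confidence, which the network checks only occasionally.

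### B. Algorithm Design

**Sweep number:** A map $\sigma:[N]\times[g]\to[M]$ is a *$g$-cover* if for every agent $i$ and arm $k$ there is a pair $(h,r)$ with

$$\sigma(h,r)=k\quad\text{and}\quad d_{h,i}\le r. \tag{1}$$

The sweep number $\tau=\tau(\mathbb G,M)$ is the least $g$ for which a $g$-cover exists. A *sweep* consists of $\tau$ epochs, and agent $h$ is responsible for arm $\sigma(h,r)$ in the $r$th last of them.

**Algorithm 1 (Sweep Elimination).** The inputs are a $\tau$-cover $\sigma$, an arm set $\mathcal S$, a confidence parameter $\theta$, and lengths $L_1\le L_2\le\cdots$. Each agent $i$ starts with $\mathcal S_i=\mathcal S$. All epochs of sweep $s$ have length $L_s$.

1) **Sampling:** If the arm $k$ for which agent $i$ is responsible lies in $\mathcal S_i$, the agent pulls it and reports the epoch's average reward. Otherwise it reports "$k$ dropped" and pulls any arm of $\mathcal S_i$, or of $\mathcal S$ if $\mathcal S_i$ is empty.
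2) **Relaying:** Reports are forwarded at every exchange. By (1), after the exchange that follows the sweep, every agent holds a report from this sweep on every arm.
3) **Deleting:** Agent $i$ deletes from $\mathcal S_i$ the arms reported as dropped. It takes one reported average $\hat\mu_k$ for each remaining arm, and deletes those with
$$\hat\mu_k<\max_{k'\in\mathcal S_i}\hat\mu_{k'}-3\sqrt{\theta/(2L_s)}.$$

**Learning the graph:** On a strongly connected graph, $D$ epochs of length one suffice to find $\sigma$. Each agent draws a tag uniformly from $[0,1]$, so the tags are almost surely distinct. It sends its tag in the first exchange. Afterwards the agents relay records consisting of a tag and the tags of its in-neighbors.

An agent knows its map is complete once it holds the record of every tag it has seen. This happens by the exchange that opens epoch $D+1$. All agents then know $D$, and they select the lexicographically first $\tau$-cover under the order of the tags.

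**Synchronization:** To *synchronize*, the agents relay everything they know during $D$ epochs of length one, pulling arbitrary arms.

**Parameters:** For large $T$, put

$$\lambda=\log T,\quad \ell=\lceil\log\lambda\rceil,\quad \theta=J=\ell^3,\quad \kappa=\lambda+\theta,$$
$$\rho=\lfloor\lambda/\ell^4\rfloor,\quad \Lambda=\rho^\ell,\quad \nu_q=\lceil\Lambda^{q/J}\rceil.$$

Then $\Lambda$ eventually exceeds every fixed power of $\lambda$, and $e^\theta$ eventually exceeds every fixed power of $\Lambda$. Also $\nu_q\le e^{1/\ell}\nu_{q-1}+1$.

**Algorithm 2 (Probe and Audit).** Learn the graph and set $\mathcal S=[M]$. Stage $b=0,1,\dots$ runs as follows.

1) **Probing:** Run $\ell$ sweeps of Algorithm 1 on $\mathcal S$, with parameter $\theta$ and lengths $\Lambda^b\rho,\dots,\Lambda^b\rho^\ell$. Then synchronize. Local deletions do not change $\mathcal S$.
2) **Auditing:** If any agent deleted an arm, execute steps $q=bJ,\dots,(b+2)J$, omitting those executed earlier. Step $q$ has three parts.

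   a) For each $k\in\mathcal S$, all agents pull $k$ for one epoch, bringing each agent's cumulative number of *audit pulls* of $k$ to $\nu_q$. They synchronize and compute the average $\hat\mu_k$ of these $N\nu_q$ rewards.

   b) The *leader* is the first arm in $\mathcal S$ maximizing $\hat\mu_k$. All agents pull it for one epoch of length $\ell\nu_q$, synchronize, and compute the average $\tilde\mu$ of these $N\ell\nu_q$ rewards. These are not audit pulls.

   c) They remove from $\mathcal S$ every other arm with
   $$\hat\mu_k<\tilde\mu-(1+\ell^{-1/2})\sqrt{\kappa/(2N\nu_q)}.$$
3) **Falling back:** If $M$ audits have been completed, run Algorithm 1 on $\mathcal S$ for all remaining time, with parameter $\kappa$ and lengths $\Lambda^{b+1}\rho,\Lambda^{b+1}\rho^2,\dots$.

Both algorithms stop at time $T$. All lengths are computed from information common to the agents.

### C. Main Results

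**Theorem 1 (Number of epochs):** Let $\mathbb G$ be strongly connected.

(a) Algorithm 2 is fully decentralized, almost surely uses at most $(\tau+o(1))\log T/\log\log T$ epochs, and gives every agent

$$R_i(T)\le(1+o(1))\sum_{k:\Delta_k>0}\frac{\log T}{2N\Delta_k}.$$

(b) For every constant $C$, an algorithm with $A\le C\log T$ needs at least $(\tau-o(1))\log T/\log\log T$ epochs, even if it is informed.

*Remark 1:* The coefficient $1/(2N)$ cannot be lowered even with $T$ epochs. This is the classical bound of [15], in the finite-horizon form of [16, Ch. 16], applied to the pooled pulls of Bernoulli arms with means near $1/2$. □

**Theorem 2 (Regret exponents):** Let $\mathbb G$ be any directed graph, let $1\le B\le\log T$, and put $p=\lceil B/\tau\rceil$. The infima of $A$ and of $W$ over informed $B$-epoch algorithms are, respectively,

$$\tilde\Theta\big(T^{1/p}\big)\qquad\text{and}\qquad\tilde\Theta\big(T^{1/(2-2^{1-p})}\big). \tag{2}$$

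The upper bounds use lengths fixed in advance. If $\mathbb G$ is strongly connected and $B>D$, fully decentralized algorithms attain the upper bounds with $p=\lceil(B-D)/\tau\rceil$.

**Corollary 1:** On a strongly connected graph, for each fixed $C\ge1$, the least number of epochs permitting $W\le\sqrt T(\log T)^C$ is $(\tau+o(1))\log_2\log T$. This holds for informed and for fully decentralized algorithms.

The next theorem shows that the initial delay in Theorem 2 reflects a real obstruction. Let $\mathbb C_{N,\delta}$ be the ring on $\mathbb Z_N$ in which agent $i$ hears $i+1,\dots,i+\delta$, with neighbors numbered by their offsets.

**Theorem 3 (Cost of full decentralization):** Fix $B,\delta\ge1$ and $N>B\delta$. On $\mathbb C_{N,\delta}$, the infima of $A$ and $W$ over fully decentralized $B$-epoch algorithms are given by (2) with $p=\lceil B/M\rceil$, the value for an isolated agent. This remains true if the agents are told $N$ and $\delta$. If $\delta\ge M-1$ and $M$ divides $N$, informed agents attain (2) with $p=B$.

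For example, take four arms and four epochs on such a ring. Informed agents have minimax regret $\tilde\Theta(T^{8/15})$. Fully decentralized agents have $\tilde\Theta(T)$, however large $\delta$ is.

**Proposition 1 (Size of $\tau$):**

(a) We have $\lceil M/N\rceil\le\tau\le M$. The complete graph attains the lower bound. Any graph with an agent who hears nobody else attains the upper bound.

(b) If $\mathbb G$ is strongly connected and $g=\min\{N,\lceil\sqrt M\rceil\}$, then $\tau\le2\lceil M/g\rceil+2g$.

(c) For every $M$ and $\delta\ge1$, some strongly connected graph has $l_{\max}=N$, all in- and out-degrees at least $\delta$, and $\tau(\tau+3)\ge2M$.

Thus strong connectivity saves a factor of order at least $\min\{N,\sqrt M\}$ in epochs over an isolated agent. No lower bound on neighborhood sizes raises this guarantee above order $\sqrt M$.

## III. Analysis

### A. Preliminary Results

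**Lemma 1** (Hoeffding [17]): An average of $n$ independent $[0,1]$-valued variables differs from its mean by more than $\sqrt{x/(2n)}$ with probability at most $2e^{-x}$.

**Lemma 2** (Ramsey [18]): For all $v$ and $c$ there is $n\ge v$ with the following property. Every $c$-coloring of the subsets of $[n]$ of size at most $v$ has a *homogeneous* $v$-element set, in which subsets of equal size have equal colors.

### B. Properties of the Sweep Number

**Proof of Proposition 1:** (a) A cover needs at least $M$ pairs $(h,r)$, and on the complete graph any $M$ pairs suffice. The map $\sigma(h,r)=r$ is always an $M$-cover. An agent who hears nobody else must cover all arms itself.

(b) Split the arms into $g$ groups of size at most $c=\lceil M/g\rceil$, indexed modulo $g$, and fix an agent $o$. For $2g<r\le2g+c$, let each agent $h$ run through group $d_{o,h}$ modulo $g$. By strong connectivity there are $g$ agents with $d_{h,o}\le g-1$. For $2g+c<r\le2g+2c$, let these agents run through one group each. Define $\sigma$ arbitrarily elsewhere.

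If $d_{o,i}\ge g-1$, the last $g$ vertices of a shortest path from $o$ to $i$ supply all groups to $i$. Otherwise $i$ is within distance $2g$ of all $g$ chosen agents. So $\sigma$ is a cover.

(c) Apply Lemma 2 with $v=\delta+M$ and $M^M$ colors. The agents are the subsets of $[n]$ of size at least $\delta$. A set of size $\delta$ hears every agent, and a larger set hears its subsets with one element fewer. This graph is strongly connected, has $l_{\max}=N$, and has the stated degrees.

Given a $\tau$-cover, color each agent $h$ by $\sigma(h,\cdot)$ and color smaller sets arbitrarily. Take a homogeneous set $Y$ of size $\delta+M$. For $r\le\tau\le M$, the agents with $d_{h,Y}\le r$ are the subsets of $Y$ missing at most $r$ elements. On them $\sigma(\cdot,r)$ takes at most $r+1$ values. Hence $M\le\sum_{r=1}^\tau(r+1)=\tau(\tau+3)/2$. ■

### C. Properties of the Updates

Let $\mathcal E(x)$ be the event that every average computed by the algorithm is within $\sqrt{x/(2n)}$ of the mean of its arm, where $n$ is its number of rewards.

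**Lemma 3:** Suppose Algorithm 1 runs with parameter $\theta$ on a set containing an optimal arm, and $\mathcal E(\theta)$ holds.

(a) An arm $k\in\mathcal S$ deleted by some agent in the first $s$ sweeps satisfies $L_s\Delta_k^2>\theta/2$.

(b) Every $k\in\mathcal S_i$ after sweep $s$ satisfies $L_s\Delta_k^2\le13\theta$.

*Proof:* Put $w_s=\sqrt{\theta/(2L_s)}$. The first deletion of $k$ anywhere in the network results from a comparison, in some sweep $s'\le s$. It implies $\Delta_k>3w_{s'}-2w_{s'}\ge w_s$, which proves (a). In particular, no optimal arm is deleted. Every survivor of sweep $s$ has therefore been compared with an optimal arm, so $\Delta_k\le5w_s$. ■

**Lemma 4:** Consider Algorithm 2 with $T$ large. Let $x\in\{\theta,\kappa\}$ and suppose $\mathcal E(x)$ holds.

(a) No optimal arm leaves $\mathcal S$. The leader $k$ of step $q$ has $\nu_q\Delta_k^2\le2x$, and every survivor $k$ of that step satisfies

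$$\Delta_k\sqrt{2N\nu_q}\le4\sqrt x+(1+\ell^{-1/2})\sqrt\kappa. \tag{3}$$

(b) When stage $b$ begins, or the fallback begins in its place, every $k\in\mathcal S$ has $\Lambda^b\Delta_k^2\le13x$.

(c) If $x=\theta$, the fallback is never used.

*Proof:* (a) Let $\mu^*$ be the optimal mean and $w=\sqrt{x/(2N\nu_q)}$. An optimal arm has $\hat\mu_k\ge\mu^*-w$, while $\tilde\mu\le\mu^*+\ell^{-1/2}w$. Since $x\le\kappa$, it is not removed. The leader therefore has mean at least $\mu^*-2w$, so $\tilde\mu\ge\mu^*-3w$. Combining this with the removal rule and $\mu_k\ge\hat\mu_k-w$ gives (3).

(b) The case $b=0$ is trivial. If stage $b$ has no audit, every arm of $\mathcal S$ survived comparison with an optimal arm in a sweep of length $\Lambda^{b+1}$. Hence $\Delta_k\le5\sqrt{x/(2\Lambda^{b+1})}$. If it has an audit, then (3) at the last step gives

$$\Lambda^{b+2}\Delta_k^2\le18\kappa \tag{4}$$

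for every survivor. This suffices because $18\kappa\le\Lambda$.

(c) By Lemma 3(a), an audit starts only if some $k\in\mathcal S$ has $\Lambda^{b+2}\Delta_k^2>\Lambda\theta/2>18\kappa$. By (4), every completed audit then removes an arm. So at most $M-1$ audits are completed. ■

### D. Key Lemmas

Fix any $B$-epoch algorithm and $T\ge2$. Under $\mathbf P_0$, all rewards are Bernoulli$(1/2)$.

Say that the agent–epoch pair $(h,j')$ *precedes* $(i,j)$ if $j'<j$ and $d_{h,i}\le j-j'$. This relation is transitive. Once the private randomness is fixed, the arm and time interval of $(i,j)$ are determined by the rewards collected by preceding pairs.

Call $(i,j)$ *$(k,u)$-blind* if no preceding pair pulls arm $k$ after time $u$. If $(i,j)$ is blind, so are all earlier epochs of agent $i$. For integers $1\le u<T$, let $Z_{i,k}(u)$ be the total length of agent $i$'s $(k,u)$-blind epochs, and put

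$$F(u)=\max_{i,k}Z_{i,k}(u),\qquad V_k(u)=\sum_{h\in[N]}\sum_{t\le u}\big(2X_{h,k}(t)-1\big).$$

The epoch containing time $u$ is blind, so $F(u)\ge u$. A run has *lag $g$* if

$$F(u)\ge t_{j+g}\quad\text{whenever }t_j\le u<T.$$

The first two key lemmas establish a lag. The last two convert it into regret.

**Lemma 5 (Lag from covering):** Almost every run has lag $\tau$.

*Proof:* Let $t_j\le u<T$ and $j'=\min\{j+\tau,B\}$. For $1\le r<j'-j$, let $\sigma(h,r)$ be agent $h$'s arm in epoch $j'-r$. Since $j'-j-1<\tau$, this map is not a cover, so (1) fails for some $(i,k)$. Epochs $1,\dots,j$ end by time $u$. Hence $(i,j')$ is $(k,u)$-blind, and $F(u)\ge t_{j'}=t_{j+\tau}$. ■

**Lemma 6 (Lag from symmetry):** Suppose all agents of $\mathbb C_{N,\delta}$ run the same program and $N>B\delta$. Then the run has lag $M$ with $\mathbf P_0$-probability at least $\eta$, where $\eta>0$ depends only on $B,\delta,M$.

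*Proof:* Let $\xi_i$ consist of agent $i$'s private randomness and its entire reward table. These variables are i.i.d. Agent $i$'s arm in epoch $j$ equals $f_j(\xi_i,\dots,\xi_{i+j\delta})$ for a function $f_j$ that does not depend on $i$.

Put $v=B\delta+1\le N$. Call a sequence of $v$ values *uniform* if, for every $j\le B$, the function $f_j$ is constant on its subsequences of length $j\delta+1$.

Take $n$ from Lemma 2 with $M$ colors, and draw $n$ independent copies of $\xi_0$. Color each index set of size $j\delta+1$ by the value of $f_j$ on the corresponding subsequence, and color other sets arbitrarily. Some subsequence of length $v$ is then uniform. All $\binom nv$ such subsequences have the same distribution. Hence $(\xi_0,\dots,\xi_{v-1})$ is uniform with probability at least $\eta=\binom nv^{-1}$.

On that event, for every $j$, agents $0,\dots,(B-j)\delta$ choose the same arm in epoch $j$. Now let $t_j\le u<T$ and $j'=\min\{j+M,B\}$. The pairs preceding $(0,j')$ use only one arm in each of the epochs $j+1,\dots,j'-1$. There are fewer than $M$ such epochs, so some arm $k$ is missed. Thus $(0,j')$ is $(k,u)$-blind. ■

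**Lemma 7 (Cost of blindness):** Let $z\ge1$ and $\Delta=1/(4z\sqrt{Nu})$. Let $R_i^\pm$ be agent $i$'s regret when arm $k$ is Bernoulli$(1/2\pm\Delta)$ and the other arms are Bernoulli$(1/2)$. Then

$$R_i^++R_i^-\ge\frac\Delta e\,\mathbf E_0\Big[Z_{i,k}(u)\,\mathbb 1\big(|V_k(u)|\le z\sqrt{Nu}\big)\Big].$$

*Proof:* Write $Z_{i,k}(u)=Z'+Z''$, where $Z'$ counts the blind pulls of arm $k$ and $Z''$ counts the other blind pulls.

Fix the private randomness, and consider two reward tables that differ only in entries $X_{h,k}(t)$ with $t>u$. Suppose $(i,j)$ is blind under one table. By induction on the epoch, all preceding pairs act and observe identically under both. So $(i,j)$ is also blind under the other table, with the same arm and length. Thus $Z'$ and $Z''$ do not depend on these entries.

It follows that $R_i^+\ge\Delta\,\mathbf E_0[\mathcal L^+Z'']$ and $R_i^-\ge\Delta\,\mathbf E_0[\mathcal L^-Z']$, where

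$$\mathcal L^\pm=\prod_{h\in[N]}\prod_{t\le u}\big(1\pm2\Delta(2X_{h,k}(t)-1)\big).$$

Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, we have $\log\mathcal L^\pm\ge-2\Delta|V_k(u)|-4\Delta^2Nu$. This is at least $-1$ on the indicated event. Adding the two regret bounds finishes the proof. ■

**Lemma 8 (From lag to regret):** Suppose the run has lag $g$ with $\mathbf P_0$-probability at least $\eta>0$. Put $p=\lceil B/g\rceil$, $m=\lceil\log_2T\rceil$, $z^2=2\log(4Mm/\eta)$, and $c=1/(64eN^2M^2)$. Then

$$A\ge\frac{c\,\eta\,p\,(T^{1/p}-1)}{mz^2},\qquad W\ge\frac{c\,\eta\,T^{1/(2-2^{1-p})}}{mz}.$$

*Proof:* Let $U=\{1,2,4,\dots,2^{m-1}\}$. Let $\mathcal C$ be the event that the run has lag $g$ and that $|V_k(u)|\le z\sqrt{Nu}$ for all $k$ and all $u\in U$. By Lemma 1,

$$\mathbf P_0(\mathcal C)\ge\eta-2Mme^{-z^2/2}=\eta/2.$$

The two instances in Lemma 7 have $H=(M-1)/\Delta$ and $H=1/\Delta$. Hence $R_i^++R_i^-\le\min\{MA/\Delta,\,2W\}$. Summing that lemma over $i$, $k$, and $u$ gives

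$$\mathbf E_0\Big[\sum_{u\in U}\frac{F(u)}u\,\Big|\,\mathcal C\Big]\le\frac{mz^2A}{2c\eta},\qquad \mathbf E_0\Big[\sum_{u\in U}\frac{F(u)}{\sqrt u}\,\Big|\,\mathcal C\Big]\le\frac{mzW}{2c\eta}. \tag{5}$$

We now bound both sums from below on $\mathcal C$. Set $u_0=1$. While $u_s<T$, let $u_{s+1}$ be the least power of two exceeding $F(u_s)$, so that $u_s<u_{s+1}\le2F(u_s)$. The lag gives $u_s\ge t_{sg}$ by induction. The sequence therefore stops at an index $p'\le p$ with $u_{p'}\ge T$, and its earlier terms are distinct elements of $U$.

By the arithmetic–geometric mean inequality,

$$\sum_{u\in U}\frac{F(u)}u\ge\frac12\sum_{s<p'}\frac{u_{s+1}}{u_s}\ge\frac{p'}2T^{1/p'}\ge\frac p2\big(T^{1/p}-1\big).$$

The last step uses that $y(T^{1/y}-1)$ decreases in $y$.

Next let $a=\max_su_{s+1}/\sqrt{u_s}\ge1$. Induction gives $u_s\le a^{2-2^{1-s}}$, so $T\le a^{2-2^{1-p}}$. Therefore

$$\sum_{u\in U}\frac{F(u)}{\sqrt u}\ge\frac a2\ge\frac12T^{1/(2-2^{1-p})}.$$

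Comparison with (5) proves both claims. ■

### E. Proofs of the Main Theorems

**Proof of Theorem 1(a):** *Epoch count.* Across all probes and the fallback, the sweeps have successive epoch lengths $\rho,\rho^2,\rho^3,\dots$. So at most $1+\lambda/\log\rho$ sweeps begin, each with $\tau$ epochs. Learning the graph and synchronizing after probes take $O(1+\lambda/(\ell\log\rho))$ epochs. Audits take at most $M(2J+1)(M+1+2D)=O(\ell^3)$ epochs. Since $\log\rho\sim\log\lambda$, the total is at most a deterministic number $B=(\tau+o(1))\lambda/\log\lambda$.

*Concentration.* At most $NB$ averages are formed in sweeps and leader epochs. Lemma 1 applies to each, conditionally on the history before its epoch.

Whether a pull is an audit pull is decided before its reward is seen. The audit rewards can therefore be realized as initial segments of independent i.i.d. sequences, one for each agent and arm. Lemma 1 applies to each of the $O(\ell\lambda)$ possible audit averages, indexed by $(k,q)$ with $\nu_q\le T$. For large $T$ we obtain

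$$\mathbf P(\mathcal E(x)^c)\le2\lambda^2e^{-x}. \tag{6}$$

Fix an agent $i$ and an arm $k$ with $\Delta_k>0$.

*Pulls on $\mathcal E(\kappa)$.* In stage $b$, every epoch longer than one uses arms of $\mathcal S$ and has length at most $\ell\Lambda^{b+2}$. By Lemma 4(b), an epoch in which $k$ is pulled has length at most $13\kappa\ell\Lambda^2/\Delta_k^2$. In the fallback, Lemmas 3(b) and 4(b) give the smaller bound $13\kappa\rho/\Delta_k^2$. Multiplying by $B$ yields, for large $T$,

$$n_{i,k}(T)\le\Lambda^3/\Delta_k^2. \tag{7}$$

*Pulls on $\mathcal E(\theta)$.* By Lemma 4(c) there is no fallback, so the pulls of $k$ are of four kinds.

- Learning the graph and synchronizing contribute at most $B=o(\lambda)$ pulls.
- By Lemmas 3(b) and 4(b), a sweep of length $\rho^s$ uses $k$ only if $\rho^{s-1}\Delta_k^2\le13\theta$. Probes thus contribute at most $26\tau\theta\rho/\Delta_k^2=o(\lambda)/\Delta_k^2$.
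- By Lemma 4(a), leader epochs contribute at most $2M(2J+1)\ell\theta/\Delta_k^2=o(\lambda)/\Delta_k^2$.
- The audit pulls number at most $\nu_q$, where $q$ is the last step in which $k$ takes part.

Suppose that last step occurs in stage $b$. If $q=bJ$, Lemma 4(b) gives $\nu_q\le13\theta/\Delta_k^2$. Otherwise step $q-1$ has been executed and $k$ survived it. Then (3) with $x=\theta$ gives

$$\nu_q\le e^{1/\ell}\nu_{q-1}+1\le(1+o(1))\frac{\lambda}{2N\Delta_k^2}.$$

Combining these bounds with (6) and (7),

$$\mathbf E[n_{i,k}(T)]\le\frac{(1+o(1))\lambda}{2N\Delta_k^2}+\frac{2\lambda^2e^{-\theta}\Lambda^3}{\Delta_k^2}+2\lambda^2e^{-\kappa}T.$$

The last two terms are $o(1)/\Delta_k^2$, and no $o(1)$ term depends on the instance. Multiplying by $\Delta_k$ and summing proves the claim. ■

**Proof of Theorem 1(b):** Apply Lemmas 5 and 8 with $g=\tau$ and $\eta=1$. If $A\le C\lambda$, then

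$$p\,(T^{1/p}-1)=O(\lambda^2\log\lambda).$$

Fix $\epsilon\in(0,1)$. If $p\le(1-\epsilon)\lambda/\log\lambda$, monotonicity makes the left side at least

$$\frac{(1-\epsilon)\lambda}{\log\lambda}\big(\lambda^{1/(1-\epsilon)}-1\big),$$

which is impossible for large $T$. Hence $p\ge(1-o(1))\lambda/\log\lambda$. The claim follows from $B>\tau(p-1)$. ■

**Proof of Theorem 2:** The lower bounds follow from Lemmas 5 and 8, since $p\le\log T$ implies $T^{1/p}-1\ge T^{1/p}/2$.

For the upper bounds, run $p-1$ sweeps of Algorithm 1 with $\mathcal S=[M]$ and $\theta=\log(2NBT)$. In one final epoch, each agent pulls an arm of $\mathcal S_i$, or any arm if this set is empty. This uses at most $(p-1)\tau+1\le B$ epochs, and $\mathcal E(\theta)$ fails with probability at most $1/T$.

Put $L_0=1$ and $L_p=T$, and regard the final epoch as sweep $p$. On $\mathcal E(\theta)$, Lemma 3 shows that every arm used in sweep $s$ has $L_{s-1}\Delta_k^2\le13\theta$. Therefore

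$$R_i(T)\le\tau\sum_{s=1}^p\min\Big\{\frac{13\theta HL_s}{L_{s-1}},\ \frac{\sqrt{13\theta}\,L_s}{\sqrt{L_{s-1}}}\Big\}+\min\{H,1\}.$$

Taking $L_s=\lceil T^{s/p}\rceil$ gives $A=O(p\theta T^{1/p})$. Taking $L_s=\lceil a^{2-2^{1-s}}\rceil$ with $a=T^{1/(2-2^{1-p})}$ gives $L_s/\sqrt{L_{s-1}}\le2a$, so $W=O(p\sqrt\theta\,a)$.

Fully decentralized agents first learn the graph. This costs $D$ epochs and at most $D\min\{H,1\}$ regret. ■

**Proof of Corollary 1:** The minimax exponent in (2) equals $1/2+1/(2^{p+1}-2)$. With $p=\lceil\log_2\log T\rceil$, the preceding proof gives $W=O(p\sqrt{T\log T})$ using at most $D+p\tau$ epochs. Conversely, by Lemmas 5 and 8, the bound $W\le\sqrt T(\log T)^C$ forces $2^p=\Omega(\log T/\log\log T)$. ■

**Proof of Theorem 3:** Apply Lemma 8 with $g=M$ and the constant $\eta$ from Lemma 6, which depends on neither $T$ nor the program. This gives the lower bounds. They are attained when each agent ignores the others and runs the algorithm of Theorem 2 for the one-vertex graph, whose sweep number is $M$.

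If $\delta\ge M-1$ and $M$ divides $N$, then $\sigma(i,1)=1+(i\bmod M)$ is a $1$-cover. Theorem 2 then gives the claim for informed agents. ■

## IV. Conclusion

The linear number of epochs in [1, Remark 2] can be reduced to $(\tau+o(1))\log T/\log\log T$, and no further, while keeping a uniform logarithmic gap-dependent bound. With fewer epochs, $\tau$ determines the regret exponents of informed agents. Fully decentralized agents can lose the entire gain in these exponents.

Our algorithms need the horizon, use larger messages than the algorithm of [1], and find an optimal cover by exhaustive search. The error terms in Theorem 1 also decay slowly. The lower bounds hold regardless of message size and computation. Determining the exact exponents of fully decentralized algorithms on every graph, for every fixed $B$, remains open.
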